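# Checking Complete Basic Networks of Cardinal Directions in Optimal Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cardinal Direction Calculus (CDC) describes the position of one plane region relative to the bounding rectangle of another. Zhang, Liu, Li and Ying showed that the consistency of a complete network of basic CDC constraints over $n$ variables can be decided in $O(n^3)$ time. This paper gives a deterministic $O(n^2)$ algorithm on a random access machine with $O(\log n)$-bit words. The bound is linear in the number of constraints, and it holds for connected regions, for simple regions, and for possibly disconnected regions. For a consistent network the algorithm also returns a solution. Each region is given as a union of $O(n)$ rectangles in the first two cases, and as a rectangle with $O(n)$ rectangles removed in the third. The running time is optimal when the network is stored with one constraint per memory cell: even a randomized algorithm must read $\Omega(n^2)$ constraints, and this remains true when all subnetworks on three variables are known to be consistent.

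# 1 Introduction

Qualitative spatial reasoning studies what follows from statements such as "the park lies partly to the north and partly to the east of the lake," without reference to coordinates. Statements about direction are common in geographical information systems, robotics and natural language. The objects they mention usually have a shape that cannot be ignored.

The Cardinal Direction Calculus (CDC) of Goyal and Egenhofer [7] takes this shape into account. The bounding rectangle of a reference object divides the plane into nine tiles, and a basic relation lists the tiles that the primary object occupies. In CDC the objects are connected regions. Two variants, $\mathrm{CDC}_s$ and $\mathrm{CDC}_d$, use simple regions and possibly disconnected regions, respectively.

The fundamental reasoning task is to decide whether a *complete basic network*

$$\mathcal N=\{v_i\,\delta_{ij}\,v_j\}_{i,j=1}^n\qquad(\text{each }\delta_{ij}\text{ a basic relation})\tag{1}$$

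can be realized by regions in the plane. Zhang, Liu, Li and Ying [12] solved this problem in $O(n^3)$ time for all three calculi, and to our knowledge theirs has remained the best bound. Their algorithm places the bounding rectangles on a grid of $O(n^2)$ pixels and then computes a bitmap for each variable. Writing down these bitmaps already takes cubic time.

This paper shows that $O(n^2)$ time suffices for complete basic networks in all three calculi (Theorems 1–3), and that $\Omega(n^2)$ constraints must be read (Theorem 4). The algorithms are deterministic and use words of $O(\log n)$ bits. For connected regions we obtain the same maximal canonical solution as [12], with each region cut into $O(n)$ rectangles.

The improvement rests on the following observation. Each variable poses a question about the complement of a union of $O(n)$ rectangles. Standard plane sweeps spend $\Theta(n\log n)$ time on a question of this kind. Here, however, all $n$ questions concern subfamilies of *one* family of rectangles. We preprocess that family once, in quadratic time, and then answer each question in linear time.

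Earlier consistency algorithms for cardinal directions were proposed by Skiadopoulos and Koubarakis [11] and by Navarrete *et al.* [10]; their scope and correctness are discussed in [12] and [9]. The restriction to complete basic networks is essential unless P = NP. The problem is NP-complete when disjunctive constraints are allowed [12], and Liu and Li [9] proved it NP-hard when some constraints of a basic network are left unspecified.

We use several ideas from earlier work. The reduction to canonical solutions is that of [12]. The part of the contour of a union of rectangles that passes through corners of the rectangles was studied by Lipski and Preparata [8], who compute it in $O(n\log n)$ time; Section 4.2 is based on the same geometric idea. Preprocessing a geometric set so that its subsets can be handled in linear time appears in work on Delaunay triangulations [5]. Our tools are range minimum queries [2], segment trees [3], and table lookup on packed bit strings [1, 4].

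Section 2 fixes notation, and Section 3 recalls canonical solutions. Section 4 presents the quadratic algorithm for connected regions, and Section 5 treats the two variants. Lower bounds are proved in Section 6, and Section 7 concludes.

# 2 Cardinal Direction Calculus: Basic Notions

## 2.1 Regions and Direction Relations

A *region* is a nonempty bounded subset $a$ of the plane that equals the closure of its interior $a^\circ$. It is *connected* if $a^\circ$ is connected, and *simple* if it is homeomorphic to a closed disk. All rectangles are closed and axis-parallel. The smallest rectangle containing $a$ is its *minimum bounding rectangle* (mbr), written

$$\mathcal M(a)=I_x(a)\times I_y(a)=[x^-(a),x^+(a)]\times[y^-(a),y^+(a)].$$

The lines through the sides of a rectangle $m$ divide the plane into nine closed *tiles* $m^\phi$, where $\phi\in\{NW,N,NE,W,O,E,SW,S,SE\}$ and $m^O=m$.

**Definition 1** (direction relation matrix [7, 12]). For regions $a$ and $b$, $\mathsf{dir}(a,b)$ is the $3\times3$ Boolean matrix $(d^\phi)$ in which $d^\phi=1$ if and only if $a^\circ\cap\mathcal M(b)^\phi\ne\varnothing$.

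The matrices that occur are the *basic relations*. We also write a basic relation as the list of its tiles, for example $N{:}NE{:}E$. The entries of $\delta_{ij}$ in (1) are denoted by $d_{ij}^\phi$.

A *solution* of $\mathcal N$ is a sequence of regions $a_1,\dots,a_n$ with $\mathsf{dir}(a_i,a_j)=\delta_{ij}$ for all $i,j$. The regions must be connected in CDC and simple in $\mathrm{CDC}_s$, and they are unrestricted in $\mathrm{CDC}_d$. The network is *consistent* if it has a solution. Since $\mathsf{dir}(a,a)=O$ for every region $a$, we assume that $\delta_{ii}=O$ for all $i$.

Time is measured on a unit-cost random access machine with words of $O(\log n)$ bits. The input is an $n\times n$ array with one constraint in each cell.

## 2.2 Digital Regions

For integers $x$ and $y$, the square $p_{x,y}=[x,x+1]\times[y,y+1]$ is the *pixel* in column $x$ and row $y$. Its sides are *unit edges*. Two pixels are *adjacent* if they have a common side. A *digital region* is a nonempty finite union of pixels, and we identify it with its set of pixels. It is connected exactly when its adjacency graph is connected, and its *components* are the components of that graph.

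We say that one set of pixels *hits* another if they have a pixel in common. The four *border strips* of a digital rectangle are its top row, bottom row, leftmost column and rightmost column.

**Lemma 1** ([12, Lemma 16]). *Two connected digital regions with the same mbr have a pixel in common.*

Indeed, draw a left-to-right path in the first region and a bottom-to-top path in the second, through the centres of adjacent pixels. The paths must intersect, and therefore share a centre.

# 3 Canonical Solution

This section restates the reduction of [12] in the form we need, and shows that it takes quadratic time. It applies to both CDC and $\mathrm{CDC}_d$.

## 3.1 The Bounding Rectangles

**Definition 2** (canonical solution). A solution $\{a_i\}_{i=1}^n$ by digital regions is *canonical* if the following conditions, and their analogues for $y$, hold:

- $x^+(a_i)\neq x^-(a_j)$ for all $i,j$;
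- the numbers $x^\pm(a_i)$, $1\le i\le n$, form an initial segment of the nonnegative integers.

**Proposition 1** ([12, Theorem 3 and Section 7.1]). *Every consistent complete basic network in CDC or $\mathrm{CDC}_d$ has a canonical solution.*

The proof is recalled in Appendix A.

**Lemma 2.** *In $O(n^2)$ time we can either establish that $\mathcal N$ is inconsistent, or compute digital rectangles $m_1,\dots,m_n\subseteq[0,2n]^2$ such that every canonical solution satisfies $\mathcal M(a_i)=m_i$ for all $i$.*

*Proof.* A region is the closure of its interior, so every solution satisfies

$$\begin{aligned}
x^-(a_i)<x^-(a_j)&\iff\text{the left column of }\delta_{ij}\text{ is nonzero},\\
x^+(a_j)<x^+(a_i)&\iff\text{the right column of }\delta_{ij}\text{ is nonzero},\\
x^-(a_j)<x^+(a_i)&\iff\text{the middle or right column of }\delta_{ij}\text{ is nonzero}.
\end{aligned}\tag{2}$$

In a canonical solution, $x^+(a_i)<x^-(a_j)$ holds exactly when the third condition fails. Thus the network prescribes the outcome of every comparison among the $2n$ endpoints.

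For each endpoint, count the endpoints prescribed to be smaller. Replace the distinct counts, in increasing order, by $0,1,2,\dots$. If a canonical solution exists, these numbers are its $x$-endpoints. Do the same for $y$. If some upper endpoint fails to exceed the corresponding lower endpoint, then $\mathcal N$ is inconsistent by Proposition 1. Otherwise the numbers define the rectangles $m_i$. □

We need not test whether the prescribed comparisons are transitive, because the algorithm verifies every constraint before it accepts.

## 3.2 Maximal Canonical Solution

Let $T=[0,n_x]\times[0,n_y]$ be the smallest rectangle of this form that contains all the $m_i$. Let $\mathcal R$ be the family consisting of

- the rectangle $T\cap m_j^\phi$, for each pair $(j,\phi)$ for which it contains a pixel;
- the four border strips of each $m_j$.

Equal rectangles with different origins count as different members. The family has at most $13n$ members, and it includes every $m_j$.

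For $F\subseteq\mathcal R$, let $b(F)$ be the set of pixels of $T$ that lie in no member of $F$. For a set $c$ of pixels of $T$, let

$$\mathsf{Hit}(c)=\{R\in\mathcal R: c\text{ hits }R\}.$$

The *forbidden tiles* of $v_i$, and the pixels that they leave free, are

$$F_i=\{T\cap m_j^\phi\in\mathcal R: d_{ij}^\phi=0\},\qquad b_i=b(F_i).\tag{3}$$

The value $j=i$ is included here, so $b_i\subseteq m_i$.

**Definition 3** (fitting region). A digital region $c\subseteq T$ *fits* $v_i$ if $\mathcal M(c)=m_i$ and $\mathsf{dir}(c,m_j)=\delta_{ij}$ for all $j$.

Equivalently, $c$ hits exactly those tiles $m_j^\phi$ with $d_{ij}^\phi=1$, and it hits the four border strips of $m_i$. Given $\mathsf{Hit}(c)$, we can therefore test in $O(n)$ time whether $c$ fits $v_i$.

**Proposition 2** (cf. [12, Theorems 4 and 6]).

1. *$\mathcal N$ is consistent in CDC if and only if each $b_i$ has a component $c_i$ that fits $v_i$.*
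2. *$\mathcal N$ is consistent in $\mathrm{CDC}_d$ if and only if each $b_i$ fits $v_i$.*

*When $\mathcal N$ is consistent, $\{c_i\}$ (respectively $\{b_i\}$) is its maximal canonical solution, that is, it contains every canonical solution region by region.*

*Proof.* Regions that fit $v_1,\dots,v_n$ form a solution. Conversely, let $\{a_i\}$ be a canonical solution. By Lemma 2, $a_i$ fits $v_i$, and so $a_i\subseteq b_i$. Any digital region $c$ with $a_i\subseteq c\subseteq b_i$ hits all required rectangles and no forbidden tile, so it also fits $v_i$. This applies to $b_i$ itself. If $a_i$ is connected, it also applies to the component $c_i$ of $b_i$ that contains $a_i$. By Lemma 1, this component does not depend on the choice of $\{a_i\}$. The resulting solution has the same mbrs as $\{a_i\}$, so it is canonical. □

**Example 1.** Let $\delta_{12}=N{:}NE{:}E$ and $\delta_{21}=W{:}O{:}SW{:}S$. Lemma 2 gives $m_1=[1,3]^2$ and $m_2=[0,2]^2$. Then $b_1=p_{1,2}\cup p_{2,2}\cup p_{2,1}$ and $b_2=m_2$. Both regions are connected and fit their variables, so the network is consistent.

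# 4 A Quadratic Consistency Checking Algorithm

By Proposition 2, it remains to find the component $c_i$ and the set $\mathsf{Hit}(c_i)$ in $O(n)$ time for each $i$. We use plane sweeps. The first subsection shows how to maintain the sweep line in constant time per event.

## 4.1 Sorted Lists with a Schedule

A sweep normally pays a logarithmic factor to locate each new key in a sorted list. In our setting, the keys that might be inserted and the order in which they arrive depend only on $\mathcal R$. The variable $v_i$ determines only which insertions and deletions take place.

**Definition 4** (schedule, pass). A *schedule* is a sequence $k_1,\dots,k_L$ of keys from $\{0,\dots,K\}$. A *pass* over the schedule maintains a set $S$ of keys, initially $\{0\}$. In step $t$, for $t=1,\dots,L$, the pass is told the *predecessor* $\max\{a\in S:a\le k_t\}$ and may then insert $k_t$. Between steps it may delete any nonzero elements of $S$. All choices may be made adaptively.

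We use the following standard result [2]. An array can be preprocessed in linear time so that the minimum of any subarray can be found in constant time.

**Lemma 3.** *Suppose $L,K=O(n)$. After $O(n^2)$ preprocessing of the schedule, every pass can be carried out in $O(n)$ time. Throughout the pass, $S$ is available as a sorted doubly linked list whose nodes are indexed by their keys.*

*Proof.* For $0\le t\le L$, let $A_t[y]$ be the least $r>t$ with $k_r=y$, or $\infty$ if there is none. The array $A_{t-1}$ differs from $A_t$ in one entry, so all these arrays can be written down in $O(n^2)$ time. Preprocess each of them for range minima. We can then evaluate

$$\mathsf{next}(t,a,b)=\min\{r>t:a\le k_r<b\}=\min_{a\le y<b}A_t[y]$$

in constant time. (This is a range successor query; see [6] for other data structures that answer it.)

For $a\in S$, let $a'$ be the next larger element of $S$, or $K+1$ if there is none. Call $[a,a')$ the *gap* of $a$. The gaps partition the keys. Besides the linked list, a pass keeps an array $\mathsf{owner}[1..L]$ with the following invariant.

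> When $t$ steps have been completed, $\mathsf{owner}[\mathsf{next}(t,a,a')]=a$ for every $a\in S$ such that $\mathsf{next}(t,a,a')$ is finite.

At the start there is one gap, and one query establishes the invariant. In step $t+1$, the gap $[a,a')$ containing $k_{t+1}$ satisfies $\mathsf{next}(t,a,a')=t+1$. Hence $\mathsf{owner}[t+1]$ is the required predecessor, and $k_{t+1}$ can be linked into the list in constant time.

Advancing from $t$ to $t+1$ changes the value of $\mathsf{next}$ for this gap only. Inserting a new key splits this gap in two, and a deletion merges two gaps. In each case we restore the invariant by one query and at most one assignment for each of the at most two affected gaps. The assignment for a gap is made at an index $r$ such that $k_r$ lies in that gap, so it cannot overwrite the entry needed by another current gap.

There are $L$ steps and at most $L$ deletions, each of constant cost. □

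## 4.2 Faces and Blocks

Fix $F\subseteq\mathcal R$. The set $b(F)$ may have quadratically many components. We show that those which matter can be recovered from $O(n)$ pixels that do not depend on $F$.

**Definition 5** (wall, face, anchor). A *wall* is a unit edge that lies on the boundary of $T$ or of a member of $F$. A *face* is a component of the graph on the pixels of $T$ in which adjacent pixels are joined unless their common side is a wall. An *anchor* is a pixel of $T$ that contains a corner of a member of $\mathcal R$.

No wall separates two pixels of $b(F)$. On the other hand, a pixel of $b(F)$ is separated by a wall from every adjacent pixel outside $b(F)$. Hence every component of $b(F)$ is a face.

For a column $x$, let

$$Y_x=\{y:[x,x+1]\times\{y\}\text{ is a wall}\}.$$

A *run* is a rectangle $[x,x+1]\times[a,b]$, where $a<b$ are consecutive elements of $Y_x$.

**Lemma 4.** *Suppose the runs $[x-1,x]\times[a,b]$ and $[x,x+1]\times[a',b']$ intersect in a segment $\sigma$ of positive length.*

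1. *Either all unit edges of $\sigma$ are walls, or none is.*
2. *If $[a,b]\ne[a',b']$, then an endpoint of $\sigma$ is a corner of a member of $F$.*

*Proof.* If the first claim fails, a vertical side of some $R\in F$ ends at a point $(x,y)$ strictly inside $\sigma$. The horizontal side of $R$ at this corner puts $y$ into $Y_{x-1}$ or $Y_x$. This is impossible, because $a<y<b$ and $a'<y<b'$.

For the second claim, assume by symmetry that $b<b'$. Then $a'<b<b'$, so $b\in Y_{x-1}\setminus Y_x$. Thus a horizontal side of a member of $F$ ends at $(x,b)$, which is the upper endpoint of $\sigma$. □

**Definition 6** (block, link). Glue two runs in neighbouring columns whenever they have the same $y$-projection and no wall separates them. The resulting maximal rectangles are the *blocks*. Two different blocks are *linked* if they share a unit edge that is not a wall.

The blocks partition the pixels of $T$, and no wall passes through the interior of a block. The faces therefore correspond to the components of the graph of blocks and links.

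**Lemma 5.** *Two different blocks are linked if and only if there are horizontally adjacent anchors, one in each block, whose common side is not a wall.*

*Proof.* The condition is clearly sufficient. Suppose the blocks are linked. The top and bottom of a block consist of walls, so the shared edge is vertical. It lies in the intersection $\sigma$ of two runs, one from each block. By Lemma 4(1), $\sigma$ contains no wall. Since the runs were not glued, their $y$-projections differ. By Lemma 4(2), an endpoint of $\sigma$ is a corner of a member of $F$. Take the unit edge of $\sigma$ at this endpoint. The pixels on its two sides are the required anchors. □

In particular, if a face has more than one block, then each of its blocks contains an anchor. Call a face *anchored* if it contains an anchor. The anchored faces have $O(n)$ blocks in total, and every other face is a single block.

**Example 1 (continued).** For $F=F_1$, the face $b_1$ has the blocks $[1,2]\times[2,3]$ and $[2,3]\times[1,3]$. They are linked through the anchors $p_{1,2}$ and $p_{2,2}$, which contain the corner $(2,2)$ of $m_2$.

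## 4.3 Two Linear Sweeps

**Lemma 6.** *After $O(n^2)$ preprocessing of $\mathcal R$, the following can be computed in $O(n)$ time for any $F\subseteq\mathcal R$: the blocks, links and mbr of every anchored face, and the block and face of every anchor.*

*Proof.* Form a schedule that begins with the key $n_y$. For $x=0,\dots,n_x-1$ in turn, append

- the keys $y^-(R)$ and $y^+(R)$ for every $R\in\mathcal R$ with $x^-(R)=x$;
- then the key $y$ for every anchor $p_{x,y}$.

The schedule has length $O(n)$ and does not depend on $F$. Preprocess it by Lemma 3.

Given $F$, sweep the columns from left to right. For each $y$, keep a counter of the horizontal sides at height $y$, belonging to $T$ or to members of $F$, that span the current column. A key is in $S$ when its counter is positive. The keys $0$ and $n_y$ stay in $S$ because of $T$. In column $x$, do the following in order.

1. Add the horizontal sides of the members of $F$ with $x^-(R)=x$. Any insertions this causes are on the schedule.
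2. Remove the horizontal sides of the members of $F$ with $x^+(R)=x$. Now $S=Y_x$.
3. For each anchor $p_{x,y}$, obtain the predecessor $a$ of $y$ and the element $b$ following $a$ in $S$. The run containing the anchor is $[x,x+1]\times[a,b]$.

Whenever two keys become consecutive in $S$, create a record for the pair and store the current column $g^-$ in it. When they cease to be consecutive, store the current column $g^+$ in that record. If this never happens, put $g^+=n_x$. In the third phase, each anchor saves a pointer to the current record of its pair $(a,b)$.

While $S$ changes from $Y_{x-1}$ to $Y_x$, it contains the intersection of these two sets and is contained in their union. A pair that is consecutive in both sets therefore keeps its record. It follows that, for the record saved by an anchor $p$, the columns $g^-,\dots,g^+-1$ form the maximal range around $p$ in which $[a,b]$ is the $y$-projection of a run.

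Now perform the same sweep with the two axes exchanged. For each anchor $p$, this gives the $x$-projection $[h^-,h^+]$ of the longest horizontal sequence of pixels through $p$ that crosses no wall. By Lemma 4(1), two neighbouring runs with $y$-projection $[a,b]$ are glued exactly when no wall separates them in the row of $p$. Hence the block of $p$ is

$$\big([g^-,g^+]\cap[h^-,h^+]\big)\times[a,b].$$

Identify equal blocks by radix sorting their lower left corners. There are $O(n)$ pairs of horizontally adjacent anchors, and they can be listed during preprocessing. The value $h^+$ of the left anchor tells whether a wall separates such a pair. By Lemma 5, this gives all links. A graph search then finds the anchored faces and their mbrs. Each stage takes $O(n)$ time. □

**Lemma 7.** *After $O(n^2)$ preprocessing of $\mathcal R$, the set $\mathsf{Hit}(c)$ can be computed in $O(n)$ time for any $F\subseteq\mathcal R$ and any anchored face $c$, specified by one of its anchors.*

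*Proof.* If $c$ hits $R$ and is not contained in $R$, then a path of adjacent pixels in $c$ leaves $R$. Thus $c$ hits $R$ if and only if $\mathcal M(c)\subseteq R$ or $c$ hits a border strip of $R$. Apply Lemma 6. The first condition then takes constant time for each $R$.

We next find all horizontal border strips of members of $\mathcal R$ that are hit by $c$. The vertical ones are found in the same way with the axes exchanged, which does not change the faces.

Suppose a horizontal strip hits a block of $c$. Their leftmost common pixel is either the leftmost pixel of the strip or lies in the leftmost column of the block. The leftmost pixel of the strip is an anchor, so we already know whether it belongs to $c$. It remains to report the strips that hit the leftmost column of some block of $c$.

Sweep from left to right again. Represent a wall at height $y$ by the even key $2y$, and maintain the even keys by counters as before. Call a strip *pending* if it has a pixel in the current column and has not been reported in this sweep. Keep the pending strips of row $y$ in a doubly linked list, and keep the odd key $2y+1$ in $S$ exactly when this list is nonempty.

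Apart from the initial insertion of $2n_y$, an insertion can occur only at the left side of some $R\in\mathcal R$, with one of the keys

$$2y^-(R),\quad 2y^+(R),\quad 2y^-(R)+1,\quad 2y^+(R)-1.$$

Thus there is again a schedule of length $O(n)$ that depends only on $\mathcal R$, and Lemma 3 applies.

In column $x$, first add the sides and strips that begin at $x$, and remove those that end at $x$. Then take each block of $c$ whose leftmost column is $x$, and let $[a,b]$ be its $y$-projection. Walk along $S$ from $2a$ to $2b$. Since $a$ and $b$ are consecutive in $Y_x$, all keys strictly between these two are odd. Their lists contain exactly the pending strips that hit this column of the block. Report these strips, empty the lists and delete the odd keys.

A walk costs a constant plus the number of strips it reports. There are $O(n)$ blocks, and each of the $O(n)$ strips is reported at most once. The sweep therefore takes $O(n)$ time. □

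## 4.4 The Main Algorithm

**Step 1. Bounding Rectangles.** Apply Lemma 2, and reject if it finds an inconsistency. Construct $T$ and $\mathcal R$.

**Step 2. Shared Preprocessing.** Preprocess $\mathcal R$ for Lemmas 6 and 7.

**Step 3. Candidate Regions.** For each $i$, apply Lemma 6 to $F_i$. Let $c_i$ be an anchored face with mbr $m_i$. Reject if there is none.

**Step 4. Verification.** For each $i$, compute $\mathsf{Hit}(c_i)$ by Lemma 7. Reject if some $c_i$ does not fit $v_i$. Otherwise accept, and return the blocks of $c_1,\dots,c_n$.

**Theorem 1.** *The consistency of a complete basic CDC network over $n$ variables can be decided deterministically in $O(n^2)$ time. If the network is consistent, its maximal canonical solution can be computed within the same time, with each region given as a union of $O(n)$ rectangles with disjoint interiors.*

*Proof.* Steps 1 and 2 take $O(n^2)$ time. Steps 3 and 4 take $O(n)$ time for each $i$.

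If the algorithm accepts, each $c_i$ is connected and fits $v_i$, so these regions form a solution.

Conversely, suppose that $\mathcal N$ is consistent. By Proposition 2, $b_i$ has a component $c$ that fits $v_i$, and $c$ is a face for $F_i$. If $c$ has several blocks, it is anchored by Lemma 5. If it is a single block, then $c=m_i$, and its corner pixels are anchors because $m_i\in\mathcal R$. By Lemma 1, no other face has mbr $m_i$. Hence Step 3 selects $c_i=c$, and Step 4 accepts. The output is the maximal canonical solution by Proposition 2. □

# 5 Consistency Checking for Two Variants of CDC

## 5.1 Possibly Disconnected Regions

For $\mathrm{CDC}_d$ we must compute $\mathsf{Hit}(b_i)$. The method of Section 4 is not enough, since a required tile may be hit only by components that contain no anchor. The next example shows that we cannot afford to list these components.

**Example 2.** Let $k=\lfloor n/3\rfloor$, and take the $2k$ bars $[1,2k]\times[2j-1,2j]$ and $[2j-1,2j]\times[1,2k]$, for $1\le j\le k$. Let $a$ consist of the pixels of $[0,2k+1]^2$ that lie in no bar. The bars and $n-2k$ copies of $a$ form a canonical solution of the network of their direction relations. For each copy we have $b_i=a$, and $a$ has $(k-1)^2$ isolated pixels. The maximal canonical solution thus has $\Omega(n^3)$ components in total.

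We instead express $\mathsf{Hit}(b(F))$ through $O(n\log n)$ bits stored in a segment tree, and process $\Theta(\log n)$ of these bits at a time.

In this subsection, intervals have positive length and nonnegative integer endpoints of size $O(n)$. Two intervals $I=[I^-,I^+]$ and $J=[J^-,J^+]$ *overlap* if their interiors intersect. An *interval list* is a sequence of intervals sorted by left endpoint, possibly with repetitions.

Put $s=\max\{1,\lfloor\frac12\log_2 n\rfloor\}$. We cut every list into *chunks* of $s$ consecutive members, the last of which may be shorter. A subset of a list is stored in *packed form*, as one $s$-bit integer for each chunk. Union, intersection and difference take constant time per chunk.

**Definition 7** (transfer). For interval lists $A$ and $B$, and for $X\subseteq A$, let

$$\Gamma_{A,B}(X)=\{J\in B: J\text{ overlaps some }I\in X\}.$$

**Lemma 8.** *Let $q=1+(|A|+|B|)/s$. After $O(qn)$ preprocessing of $A$ and $B$, the packed form of $\Gamma_{A,B}(X)$ can be computed from that of $X$ in $O(q)$ time.*

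*Proof.* Merge $A$ and $B$ by left endpoint, keeping the order within each list. Cut the merged list before the first member of every chunk of $A$ or $B$. This gives $O(q)$ *pieces*. The members $A_P$ and $B_P$ of a piece $P$ lie in at most one chunk of $A$ and at most one chunk of $B$, respectively.

For each piece $P$, and each of the at most $2^s$ values of the relevant chunk of $X$, tabulate

- the set of members of $B_P$ that overlap a member of $X\cap A_P$;
- the least left endpoint and the greatest right endpoint in $X\cap A_P$.

The last two values are $+\infty$ and $-\infty$ when $X\cap A_P$ is empty. For each possible endpoint $z$, including $\pm\infty$, also tabulate

$$\{J\in B_P:J^-<z\}\qquad\text{and}\qquad\{J\in B_P:J^+>z\}.$$

Subsets of $B_P$ are stored as $s$-bit integers aligned with their chunk of $B$. The first tables take $O(2^ss^2)=O(n)$ time per piece. The last two change at no more than $s$ values of $z$, so they can also be filled in $O(n)$ time per piece.

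Given $X$, scan the pieces once in each direction. For each $P$ this yields the greatest right endpoint $h_P$ among the members of $X$ in earlier pieces, and the least left endpoint $l_P$ among the members of $X$ in later pieces.

Let $J\in B_P$. An interval $I$ in an earlier piece has $I^-\le J^-$, so it overlaps $J$ exactly when $J^-<I^+$. An interval $I$ in a later piece overlaps $J$ exactly when $I^-<J^+$. Hence $J\in\Gamma_{A,B}(X)$ if and only if $J$ overlaps a member of $X\cap A_P$, or $J^-<h_P$, or $J^+>l_P$. Three lookups give the answer within $B_P$, and one union adds it to the output chunk. □

The lemma also moves subsets between a list of length $O(n)$ and a fixed sublist. Give the member in position $r$ of the longer list the interval $[r,r+1]$ in both lists. Two members then overlap only if they are the same member. Transfer in one direction is restriction to the sublist, and in the other it is inclusion.

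We now set up the segment tree [3]. Take a balanced binary tree whose leaves are the rows of $T$, in order. For a node $u$, let $Z_u$ be the $y$-interval covered by the rows below $u$. Define families $\mathcal R_u$ from the root downwards.

- At the root, $\mathcal R_u=\mathcal R$.
- A member $R$ of $\mathcal R_u$ is *long at $u$* if $Z_u\subseteq I_y(R)$. Let $\mathcal L_u$ be the set of these members.
- For a child $w$ of $u$, $\mathcal R_w$ consists of those $R\in\mathcal R_u\setminus\mathcal L_u$ for which $I_y(R)$ overlaps $Z_w$.

At a leaf $u$, every member of $\mathcal R_u$ is long. For each row of $R$, there is exactly one node on the path from the root to that row at which $R$ is long. If $R\in\mathcal R_u\setminus\mathcal L_u$, then an endpoint of $I_y(R)$ lies in the interior of $Z_u$. This happens for at most two nodes on each level, so $R\in\mathcal R_u$ for at most four nodes on each level. Thus

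$$\sum_u|\mathcal R_u|=O(n\log n).\tag{4}$$

Sort $\mathcal R$ by $x^-(R)$, and regard each $\mathcal R_u$, in the inherited order, as the interval list of its $x$-projections. The endpoints in this list cut $[0,n_x]$ into an interval list $E_u$ of length at most $2|\mathcal R_u|+1$. The partition $E_u$ refines $E_w$ for every descendant $w$ of $u$. None of these objects depends on $F$.

**Lemma 9.** *After $O(n^2)$ preprocessing of $\mathcal R$, the set $\mathsf{Hit}(b(F))$ can be computed in $O(n)$ time for any $F\subseteq\mathcal R$.*

*Proof.* Put $F_u=F\cap\mathcal R_u$. Say that column $x$ is *open at $u$* if no member of $F_u\cap\mathcal L_u$ has a pixel in column $x$. The construction of the tree gives two facts.

- (a) $p_{x,y}\in b(F)$ if and only if column $x$ is open at every node on the path from the root to the leaf $y$.
- (b) If two columns lie in the same $e\in E_u$, then at $u$, and at each descendant of $u$, either both are open or neither is.

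Define the following sets, where paths include both of their ends.

$$\begin{aligned}
O_u&=\{e\in E_u:\text{the columns of }e\text{ are open at }u\},\\
U_u&=\{e\in E_u:\text{some column of }e\text{ is open along the whole path from the root to }u\},\\
D_u&=\{e\in E_u:\text{the columns of }e\text{ are open along a whole path from }u\text{ down to a leaf}\},\\
H_u&=\{R\in\mathcal R_u:R\text{ contains a pixel of }b(F)\text{ in a row below }u\}.
\end{aligned}$$

At the root, $H_u=\mathsf{Hit}(b(F))$. We claim that, for $e\in E_u$,

$$e\times Z_u\text{ hits }b(F)\iff e\in U_u\cap D_u.\tag{5}$$

The forward implication follows from (a) and (b). For the converse, take a column $x$ witnessing $e\in U_u$ and a leaf $y$ witnessing $e\in D_u$. Column $x$ is open from the root to $u$ and from $u$ to $y$, so $p_{x,y}\in b(F)$.

Let $\hat u$ be the parent of $u$, and let $w,w'$ be its children. Then

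$$O_u=E_u\setminus\Gamma_{\mathcal R_u,E_u}(F_u\cap\mathcal L_u),\tag{6}$$

$$U_u=O_u\cap\Gamma_{E_{\hat u},E_u}(U_{\hat u}),\tag{7}$$

$$D_u=O_u\cap\big(\Gamma_{E_w,E_u}(D_w)\cup\Gamma_{E_{w'},E_u}(D_{w'})\big),\tag{8}$$

$$H_u=\big(\mathcal L_u\cap\Gamma_{E_u,\mathcal R_u}(U_u\cap D_u)\big)\cup H_w\cup H_{w'}.\tag{9}$$

At the root, (7) is replaced by $U_u=O_u$. At a leaf, (8) is replaced by $D_u=O_u$, and the last two terms of (9) are omitted.

We justify these equations in turn. The $x$-projection of a member of $\mathcal R_u$ is the union of the intervals of $E_u$ that it overlaps, which gives (6). An interval of $E_u$ is the union of the intervals of $E_{\hat u}$ that it overlaps, which together with (b) gives (7). An interval of $E_u$ overlaps exactly one interval in the list of each child and is contained in it, which together with (b) gives (8).

For (9), suppose first that $R$ is long at $u$. It belongs to the family of neither child, and its part in the rows below $u$ is $I_x(R)\times Z_u$. By (5), it belongs to $H_u$ exactly when it belongs to the first term. If $R$ is not long at $u$, it belongs to the family of each child in whose rows it has pixels. It is then in $H_u$ exactly when it is in $H_w\cup H_{w'}$.

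Pack $F$, and compute $F_u$, $O_u$ and $U_u$ from the root downwards. Then compute $D_u$ and $H_u$ from the leaves upwards, and unpack the answer at the root. Each node takes part in a constant number of Boolean operations and transfers, including the restrictions that produce $F_u$ and the inclusions in (9). Every transfer is between two lists that are independent of $F$. The tree has $O(n)$ nodes, so by Lemma 8 and (4) the total time is

$$O(n)+\sum_u O\big(1+|\mathcal R_u|/s\big)=O\big(n+(n\log n)/s\big)=O(n).$$

By Lemma 8, preprocessing all the transfers costs $O(n)$ times this sum, which is $O(n^2)$. □

**Theorem 2.** *The consistency of a complete basic $\mathrm{CDC}_d$ network over $n$ variables can be decided deterministically in $O(n^2)$ time. If the network is consistent, its maximal canonical solution is obtained within the same time in implicit form: each region consists of the pixels of $T$ outside $O(n)$ listed rectangles.*

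*Proof.* Apply Lemma 2 and preprocess $\mathcal R$ for Lemma 9. For each $i$, compute $\mathsf{Hit}(b_i)$ and test whether $b_i$ fits $v_i$, in $O(n)$ time. By Proposition 2, the network is consistent exactly when all tests succeed. In that case the lists $F_i$ describe the maximal canonical solution. □

By Example 2, no quadratic algorithm can list this solution component by component.

## 5.2 Simple Regions

A complete basic network that is consistent in CDC also has a solution by simple regions [12, Theorem 7]. The blocks computed in Section 4 give such a solution in quadratic time.

**Lemma 10.** *Given the blocks and links of an anchored face $c$, we can construct in $O(n)$ time a simple region $a\subseteq c$ that is a union of $O(n)$ rectangles, has the same mbr as $c$, and contains the centre of every pixel of $c$ in its interior.*

*Proof.* Shrink each block by moving all four sides inwards by $1/4$. The shrunken blocks are pairwise disjoint, and their interiors contain the centres of all pixels of $c$.

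The *connector* of a unit edge is the rectangle centred at its midpoint that has length $1/4$ along the edge and length $1/2$ across it. Different unit edges have disjoint connectors. Choose a spanning tree of the links of $c$. For each link in the tree, add the connector of one unit edge shared by its two blocks. This connector touches exactly two shrunken blocks, each along a segment.

For each side of $\mathcal M(c)$, choose a unit edge on that side which bounds a pixel of $c$, and add the half of its connector that lies in this pixel. This half touches exactly one shrunken block, along a segment.

Let $a$ be the union of all these rectangles. They can be added one at a time, following the tree, so that each new rectangle intersects the preceding union in a single boundary segment of positive length. Two closed disks glued along a boundary arc form a closed disk, so $a$ is simple. It lies in $c$ and reaches all four sides of $\mathcal M(c)$. □

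**Theorem 3.** *The consistency of a complete basic $\mathrm{CDC}_s$ network over $n$ variables can be decided deterministically in $O(n^2)$ time. If the network is consistent, a solution by simple regions, each given as a union of $O(n)$ rectangles, can be computed within the same time.*

*Proof.* Simple regions are connected, so we may reject whenever the algorithm of Theorem 1 rejects. Otherwise, apply Lemma 10 to each $c_i$ to obtain $a_i$. The mbrs are unchanged, and every tile is a union of pixels. Hence $a_i^\circ$ intersects a tile exactly when $c_i$ hits it, and $\{a_i\}$ is a solution. □

# 6 Lower Bounds

We first show that the decision algorithms are optimal, even for networks that are known to be locally consistent.

**Theorem 4.** *Let $n\ge4$ and $k=\lfloor n/4\rfloor$. In each of CDC, $\mathrm{CDC}_s$ and $\mathrm{CDC}_d$, an algorithm that decides the consistency of complete basic networks with error probability at most $1/3$ reads at least $k^2/3$ constraints in expectation on some network over $n$ variables. This holds even under the promise that every subnetwork on three variables is consistent.*

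*Proof.* For $1\le j\le k$, put

$$f_j=[4j-3,4j-1]\times[1,2],\qquad g_j=[4j-2,4j]\times[1,2],\qquad h_j=f_j\cup g_j.$$

Let $a$ consist of the pixels of $[0,4k+1]\times[0,3]$ that lie in no $h_j$. This region is connected. Let $\mathcal N_0$ be the network of direction relations among the $3k$ rectangles and $n-3k\ge k$ copies of $a$. The relation of $a$ to each of the rectangles contains every tile except $O$.

For $1\le i,j\le k$, obtain $\mathcal N_{ij}$ from $\mathcal N_0$ by adding the tile $O$ to the relation of the $i$-th copy of $a$ to $h_j$. This changes one constraint.

The network $\mathcal N_{ij}$ is inconsistent. Suppose it has a solution, and let $a',f,g,h$ be the regions corresponding to the $i$-th copy of $a$ and to $f_j,g_j,h_j$. The unchanged constraints include

$$\mathsf{dir}(h,f)=O{:}E,\qquad\mathsf{dir}(h,g)=W{:}O,\qquad\mathsf{dir}(f,g)=W{:}O.$$

They imply $I_y(h)\subseteq I_y(f)\cap I_y(g)$, together with

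$$x^-(f)\le x^-(h),\qquad x^+(h)\le x^+(g),\qquad x^-(g)<x^+(f).$$

Hence $\mathcal M(h)\subseteq\mathcal M(f)\cup\mathcal M(g)$. But the interior of $a'$ must intersect $\mathcal M(h)$ while avoiding both $\mathcal M(f)$ and $\mathcal M(g)$, a contradiction.

Every subnetwork of $\mathcal N_{ij}$ on three variables is consistent. Only those containing the changed constraint need to be checked. If the third variable corresponds to $f_j$, add the rightmost pixel of $h_j$ to the $i$-th copy of $a$. Otherwise add the leftmost pixel of $h_j$. This realizes the subnetwork by connected regions. By Theorem 3, these subnetworks and $\mathcal N_0$ can also be realized by simple regions.

For the same random choices, the executions on $\mathcal N_0$ and $\mathcal N_{ij}$ agree until the changed constraint is read. Their acceptance probabilities differ by at least $1/3$. On input $\mathcal N_0$, each of these $k^2$ constraints is therefore read with probability at least $1/3$. □

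The number of rectangles returned in Theorems 1 and 3 is also optimal in the worst case, whichever solution is chosen.

**Proposition 3.** *Let $n\ge4$ and $k=\lfloor n/2\rfloor$. There is a consistent complete basic CDC network over $n$ variables such that, in every solution by connected regions, at least $k$ regions cannot be written as a union of fewer than $k/2$ convex sets.*

*Proof.* For $1\le j\le k$, let $t_j=[2j-1,2j]\times[0,2]$ if $j$ is odd, and $t_j=[2j-1,2j]\times[1,3]$ if $j$ is even. The pixels of $[0,2k+1]\times[0,3]$ that lie in no $t_j$ form a connected region $a$. Take the network of direction relations among the $t_j$ and $n-k$ copies of $a$.

In any solution by connected regions, let $a'$ correspond to a copy of $a$, and let $t'_j$ be the mbr of the region corresponding to $t_j$. By (2), the $x$-projections of $t'_1,\dots,t'_k$ lie in $I_x(a')$ in this order and have disjoint interiors. By the analogue of (2) for $y$, there are numbers $y_0<y_1<y_2<y_3$ such that $I_y(a')=[y_0,y_3]$, and $I_y(t'_j)$ is $[y_0,y_2]$ for odd $j$ and $[y_1,y_3]$ for even $j$.

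The interior of $a'$ avoids every $t'_j$ and is dense in $a'$. So a point $(x,y)\in a'$ with $x$ in the interior of $I_x(t'_j)$ has $y\ge y_2$ if $j$ is odd, and $y\le y_1$ if $j$ is even. Since $a'$ is connected, it contains such a point $z_j$ for every $j$.

Suppose $l\ge j+2$ and the segment from $z_j$ to $z_l$ lies in $a'$. Over the $x$-projections of $t'_j,t'_{j+1},t'_{j+2}$, its height alternates between values at least $y_2$ and values at most $y_1$. This is impossible, because height is monotone along a segment. A convex subset of $a'$ therefore contains at most two of the points $z_j$. □

# 7 Conclusion

We have shown that the consistency problem for complete basic networks has time complexity $\Theta(n^2)$ in CDC, $\mathrm{CDC}_s$ and $\mathrm{CDC}_d$, on a random access machine with logarithmic words and one input constraint per cell. The upper bounds replace the bitmaps of [12] by linear-time computations that share one preprocessed family of rectangles. For connected and simple regions, they also yield explicit solutions of asymptotically optimal worst-case size.

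For possibly disconnected regions our solution is implicit, and the maximal canonical solution may have cubically many components. Smaller solutions exist, since it suffices to keep one pixel of $b_i$ for each member of $\mathsf{Hit}(b_i)$. We leave open whether such pixels can be listed in $O(n^2)$ total time.

# Appendix A: Proof of Proposition 1

The argument follows [12, Sections 4.1–4.3].

Take any solution, and cut the plane into closed cells along the lines through the sides of all mbrs. Replace each region $a$ by the union of the cells that intersect $a^\circ$. This preserves its mbr. Since every tile is a union of cells, it also preserves all direction relations. The set $a^\circ$ lies in the interior of the new region and intersects the interior of each of its cells, so connectedness is preserved too. Rescale each axis by an increasing piecewise linear map so that the bounded cells become pixels and the least coordinate is $0$. The solution is now digital and satisfies the second condition of Definition 2.

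Suppose the line $x=k$ carries the right side of one mbr and the left side of another. Move all pixels to the right of this line one unit to the right. Give a pixel of the new column to a region exactly when both its horizontal neighbours belong to that region. Right sides that lay on $x=k$ stay there, and left sides move to $x=k+1$. Connected regions remain connected, and all $y$-projections are unchanged.

With respect to any given mbr, every old pixel stays in the same tile, and each new pixel lies in the same tile as one of its two horizontal neighbours. Hence no direction relation changes. The second condition of Definition 2 still holds, and one fewer vertical line carries both a left and a right side. Repeating this operation, first for columns and then for rows, gives a canonical solution. □
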